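\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\matR}{\mathbb{R}}
\newcommand{\indic}{\mathbf{1}}

\title{A short proof of consistency for clustering\\ multilayer graphs with missing nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The layers of a multilayer graph may share a community structure while each records only some of the nodes. Braun, Tyagi and Biernacki proposed to stack the spectral embeddings of such layers and to minimize the $k$-means loss over the observed entries. Their main theorem bounds the misclustering rate of this estimator under the Multilayer Stochastic Block Model. We give a short proof of that theorem. It rests on an inequality that bounds the error of any labeling by its errors on the individual layers, even though each layer may permute the labels in its own way. The inequality follows from sorting the layers and taking one union bound. The proof removes the signal strength assumption of the original theorem, allows smaller communities, and improves the dependence on their imbalance. The same auxiliary lemmas also yield a corrected form of the companion bound for the sum of adjacency matrices.
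\end{abstract}

\section{Introduction}

A multilayer graph records several kinds of interaction within one population. When all layers reflect the same communities, it is natural to extract what each layer says about them and then combine the results. The combination is delicate if nodes are missing. A layer identifies the communities only up to a renaming, and two nodes may never appear in the same layer.

\citet{braun} studied this problem when each node is observed in each layer independently with probability $\rho$. Their Theorem 1, which we call their main theorem, concerns $k$-means with missing entries ($k$-pod) applied to the stacked eigenvectors of the $L$ layers. It bounds the misclustering rate by a term that is exponentially small in $\rho L$ plus an average of single-layer spectral errors.

We obtain this bound by reducing it to the case of one layer. On the nodes of a single layer, the usual geometric analysis of $k$-means applies to the estimated labeling. A combinatorial inequality, which involves neither eigenvectors nor the optimization problem, then converts these local bounds into a global one.

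\subsection{Related work}

\paragraph{Multilayer graphs with missing nodes.}
The only earlier proof of the main theorem that we know is the original one \citep[Appendix A]{braun}. It defines a set of good nodes and shows that they fill a fixed fraction of every community, which uses a signal strength assumption. It then argues by contradiction that good nodes are correctly classified. Pairs of nodes with no common layer require a separate probabilistic argument, iterated over the estimated clusters. Two points in that argument need further justification: the estimated clusters depend on the pattern of missing nodes, and a good node is only known to be well fitted in one of its layers. Proposition \ref{prop:local} replaces this part of the proof and holds for all labelings simultaneously. We keep the spectral estimate and the comparison with the true partition, which \citet{braun} adapted from \citet{lei}.

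\paragraph{Analysis of $k$-means.}
The $k$-pod method is due to \citet{chi}. The large-sample behaviour of the fitted centers for independent data vectors with missing entries is studied by \citet{terada} and \citet{guan}. Our single-layer tools are variants of known ones. Lemma \ref{lem:dk} is a form of the theorem of \citet{davis}. Lemma \ref{lem:round} combines the disjoint balls argument of \citet{lei} with a count of split and lost communities, as used by \citet{chen} and \citet{gao}. We prove both lemmas.

\paragraph{From local to global partitions.}
\citet{mukherjee} design algorithms that patch together clusterings of random subgraphs, using either pairs of nodes that are often sampled together or subgraphs with a large overlap. Proposition \ref{prop:local} requires neither. Its majority step is in the spirit of agreement testing (see, e.g., \citealp{dinur}), and its union bound is the classical one for the expansion of random bipartite graphs (see \citealp{hoory}).

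\subsection{Contributions}
\begin{itemize}
\item Section \ref{sec:final} states the local-to-global inequality (Proposition \ref{prop:local}) and a strengthened form of the main theorem of \citet{braun} (Theorem \ref{thm:kpod}). Beyond elementary linear algebra, the proof quotes only Chernoff's bound and a standard bound on the norm of a random matrix. The original proof uses both.
\item Section \ref{sec:early}, which is not needed for the main theorem, treats the second theorem of \citet{braun}. That statement fails in two boundary regimes. We prove a corrected version (Theorem \ref{thm:sum}) with no logarithm in the missing data term.
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. For a matrix $M$, we denote by $\|M\|$, $\|M\|_F$, $M_{i*}$ and $\lambda_K(M)$ its operator norm, Frobenius norm, $i$th row and $K$th largest singular value. The leading eigenvectors of a symmetric matrix are taken orthonormal and are ranked by the absolute values of their eigenvalues. The letters $c,C$ stand for positive constants that may vary between occurrences. They depend at most on the constants $C_0,C_2$ of Theorem \ref{thm:kpod}.

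\section{Problem setup}\label{sec:setup}

\subsection{Multilayer Stochastic Block Model (MLSBM)}
A labeling $z:[n]\to[K]$ divides the nodes into nonempty communities $\calC_k=z^{-1}(k)$ of sizes $n_k$. Let $n_{min}$ and $n_{max}$ be the extreme sizes and $\beta=n_{max}/n_{min}$. We identify a labeling with its membership matrix $Z_{ik}=\indic_{\{z(i)=k\}}$, and write $\calM_{n,K}$ for the set of membership matrices.

Layer $l\in[L]$ has a symmetric, full-rank connectivity matrix $\Pi^{(l)}\in[0,1]^{K\times K}$ with largest entry $p^{(l)}_{max}$. Put $p_{max}=\max_lp^{(l)}_{max}$ and $\lambda_K^{(l)}=\lambda_K(\Pi^{(l)})$. The adjacency matrices $A^{(l)}$ are symmetric with zero diagonal. Their entries $A^{(l)}_{ij}$, $i<j$, are independent Bernoulli variables with means $\Pi^{(l)}_{z(i)z(j)}$.

The number of errors of a labeling $\hat z$ on a set $J\subseteq[n]$, and its misclustering rate, are
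\[
d_J(\hat z)=\min_{\sigma}\big|\{i\in J:\hat z(i)\ne\sigma(z(i))\}\big|,
\qquad
r(\hat z,z)=\frac{d_{[n]}(\hat z)}{n},
\]
where $\sigma$ ranges over the permutations of $[K]$.

\subsection{Missing nodes}
Node $i$ is observed in layer $l$ when $w_i^{(l)}=1$. The variables $w_i^{(l)}$ are Bernoulli with mean $\rho\in(0,1]$, independent of each other and of the graphs, and $w$ denotes their collection. Put
\[
J_l=\{i:w_i^{(l)}=1\},\qquad L_i=\{l:w_i^{(l)}=1\}.
\]
The data are the principal submatrices $A_{J_l}$ of $A^{(l)}$ indexed by $J_l$. For $J\subseteq[n]$, let $Z_J$ consist of the rows of $Z$ indexed by $J$. If $J$ meets every community, then
\[
U_J=Z_J(Z_J^TZ_J)^{-1/2}
\]
is well defined and has orthonormal columns.

\section{Final aggregation: $k$-means for incomplete data}\label{sec:final}

Let $\hat U_{J_l}\in\matR^{|J_l|\times K}$ contain the $K$ leading eigenvectors of $A_{J_l}$. Written layer by layer, the optimization problem (3.1) of \citet{braun} is
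\begin{equation}\label{eq:kpod}
\min_{\substack{Z'\in\calM_{n,K}\\ M^{(1)},\dots,M^{(L)}\in\matR^{K\times K}}}\ \sum_l\big\|\hat U_{J_l}-Z'_{J_l}M^{(l)}\big\|_F^2 .
\end{equation}
The noise level is measured by
\[
\varepsilon=\frac1{\rho Ln}\sum_l\frac{p^{(l)}_{max}}{(\lambda_K^{(l)})^2}.
\]

\begin{theorem}\label{thm:kpod}
Fix $C_0,C_2>0$. In the model of Section \ref{sec:setup}, assume that $KL\le C_0n$, $\rho n_{min}\ge16\log n$, and $\rho np^{(l)}_{max}\ge C_2\log n$ for all $l$. With probability $1-O(n^{-1})$, every labeling $\hat z$ that solves \eqref{eq:kpod} satisfies
\[
r(\hat z,z)\le 6e^{-\rho L/96}+C\beta^2K^2\varepsilon .
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:kpod} contains Theorem 1 of \citet{braun}, whose conclusion is $r(\hat z,z)\le C_4e^{-c'\rho L}+C_5\beta^3K^2\varepsilon$. Our first and third assumptions are theirs. In place of the second, they require $\rho n_{min}\ge C_1K^2\max(\log^2n,\sqrt{np_{max}})$. This implies ours once $\log n\ge16/C_1$, and smaller $n$ are absorbed in the $O(n^{-1})$. Their further assumptions $\rho L\ge1$ and $\varepsilon<(30C_3\beta^4K^3)^{-1}$ are not needed.
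\end{remark}

The theorem is a consequence of the following inequality, in which only the sets $J_l$ are random.

\begin{proposition}\label{prop:local}
With probability at least $1-n^{-1}$, all labelings $\hat z:[n]\to[K]$ satisfy
\[
r(\hat z,z)\le 6e^{-\rho L/96}+\frac{192K}{\rho n}+\frac{8}{\rho Ln}\sum_l d_{J_l}(\hat z).
\]
\end{proposition}

\begin{remark}
Here is the idea. Through its optimal permutation, each layer proposes a label for each community. Nodes whose label agrees with a majority of the proposals are correctly clustered. If the proposals for a community are sorted, each of its other nodes disagrees with the whole first quarter or the whole last quarter of the list. Such a node contributes about $\rho L/4$ local errors or more, unless it is unusually rarely observed in that quarter. Since only two sets of layers per community matter, no factor $K$ appears in front of the exponential.
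\end{remark}

\section{Early fusion: sum of adjacency matrices}\label{sec:early}

The second estimator analyzed by \citet{braun} sets the missing entries to zero and forms
\[
\tilde A_{ij}=\frac1{\rho^2L}\sum_lw_i^{(l)}w_j^{(l)}A^{(l)}_{ij}.
\]
It returns an optimal $K$-means labeling $\hat z$ of the rows of the matrix $\hat U$ of the $K$ leading eigenvectors of $\tilde A$. Write $\lambda_K=\lambda_K(\expec\tilde A)$, assumed positive.

\begin{theorem}\label{thm:sum}
In the model of Section \ref{sec:setup}, assume that $\lambda_K\ge2p_{max}$ or $Lp_{max}\le n$. With probability $1-O(n^{-1})$,
\[
r(\hat z,z)\le\frac{CK}{\rho^4\lambda_K^2L}\Big(np_{max}+\log n+\indic_{\{\rho<1\}}(np_{max})^2\Big).
\]
\end{theorem}

Theorem 2 of \citet{braun} has the same first two terms. Its third term is
\[
\frac{CK(\rho^{-2}-1)^2(np_{max})^2}{\lambda_K^2}\Big(\frac{\log n}{L}+\frac{\log^2n}{L^2}\Big).
\]
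So, under its assumption, Theorem \ref{thm:sum} gives their bound whenever $\rho=1$ or $(1-\rho^2)^2\log n\ge1$. This covers every fixed $\rho$ for large $n$.

\begin{remark}
With absolute constants, their bound needs some restriction of both kinds. Take two equal communities and $\Pi=\frac14\left(\begin{smallmatrix}3&1\\1&3\end{smallmatrix}\right)$.

For a single layer with connectivity $\Pi$ and $\rho=1-n^{-1/2}$, the bound is $O(n^{-1}\log^2n)$. With high probability, however, each community has at least $\sqrt n/4$ unobserved nodes. These have zero rows in $\hat U$ and receive the same label, so $r(\hat z,z)\ge n^{-1/2}/4$.

For $\rho=1$ and $L=2n^2$ layers alternating between $\Pi$ and $\indic\indic^T-\Pi$, we have $\lambda_K=1/2$ and the bound is $O(n^{-1})$. Yet the law of $\tilde A$ does not depend on $z$.
\end{remark}

\section{Future work}
As in \citet{braun}, Theorem \ref{thm:kpod} concerns global minimizers of \eqref{eq:kpod}. It does not say when the iterative $k$-pod algorithm reaches one. Its second term also averages the errors of the layers and does not decay with $L$. Obtaining such a decay would require using the independence of the edges across layers, which the proof of Theorem \ref{thm:kpod} never does.

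\begin{thebibliography}{99}

\bibitem[Bandeira and van Handel(2016)]{bvh}
A.~S. Bandeira and R.~van Handel.
Sharp nonasymptotic bounds on the norm of random matrices with independent entries.
\emph{The Annals of Probability}, 44(4):2479--2506, 2016.

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[Braun et~al.(2021)]{braun}
G.~Braun, H.~Tyagi, and C.~Biernacki.
Clustering multilayer graphs with missing nodes.
In \emph{AISTATS}, PMLR 130:2260--2268, 2021. arXiv:2103.03235.

\bibitem[Chen et~al.(2018)]{chen}
Y.~Chen, X.~Li, and J.~Xu.
Convexified modularity maximization for degree-corrected stochastic block models.
\emph{The Annals of Statistics}, 46(4), 2018. arXiv:1512.08425.

\bibitem[Chi et~al.(2016)]{chi}
J.~Chi, E.~Chi, and R.~Baraniuk.
$k$-POD: A method for $k$-means clustering of missing data.
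\emph{The American Statistician}, 70(1), 2016. arXiv:1411.7013.

\bibitem[Davis and Kahan(1970)]{davis}
C.~Davis and W.~M. Kahan.
The rotation of eigenvectors by a perturbation. III.
\emph{SIAM Journal on Numerical Analysis}, 7(1):1--46, 1970.

\bibitem[Dinur and Kaufman(2017)]{dinur}
I.~Dinur and T.~Kaufman.
High dimensional expanders imply agreement expanders.
In \emph{FOCS}, 2017.

\bibitem[Gao et~al.(2018)]{gao}
C.~Gao, Z.~Ma, A.~Y. Zhang, and H.~H. Zhou.
Community detection in degree-corrected block models.
\emph{The Annals of Statistics}, 46(5), 2018. arXiv:1607.06993.

\bibitem[Guan(2026)]{guan}
X.~Guan.
Statistical properties of $k$-means clustering for data missing completely at random.
arXiv:2607.01945, 2026.

\bibitem[Hoory et~al.(2006)]{hoory}
S.~Hoory, N.~Linial, and A.~Wigderson.
Expander graphs and their applications.
\emph{Bulletin of the American Mathematical Society}, 43(4):439--561, 2006.

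\bibitem[Lei and Rinaldo(2015)]{lei}
J.~Lei and A.~Rinaldo.
Consistency of spectral clustering in stochastic block models.
\emph{The Annals of Statistics}, 43(1):215--237, 2015.

\bibitem[Mitzenmacher and Upfal(2005)]{mu}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}.
Cambridge University Press, 2005.

\bibitem[Mukherjee et~al.(2017)]{mukherjee}
S.~S. Mukherjee, P.~Sarkar, and P.~J. Bickel.
Two provably consistent divide and conquer clustering algorithms for large networks.
arXiv:1708.05573, 2017.

\bibitem[Terada and Guan(2025)]{terada}
Y.~Terada and X.~Guan.
A note on the $k$-means clustering for missing data.
\emph{Transactions on Machine Learning Research}, 2025.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
\Large\textbf{Supplementary Material}
\end{center}
Appendix \ref{app:main}, together with Lemmas \ref{lem:chernoff}--\ref{lem:round} of Appendix \ref{app:aux}, is the entire proof of the main theorem. Appendix \ref{app:sum} proves Theorem \ref{thm:sum}.

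\section{Proof of Theorem \ref{thm:kpod}}\label{app:main}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Put $t=\lceil L/4\rceil$, $q=e^{-\rho L/96}$ and $s=\lceil enq+96K/\rho\rceil$.

\textbf{Step 1 (union bound).}
A \emph{test} is a family $T=(T_1,\dots,T_K)$ of subsets of $[L]$ of size $t$. Node $i$ \emph{fails} $T$ if $|L_i\cap T_{z(i)}|<\rho L/8$. The nodes fail a fixed test independently, each with probability at most $e^{-\rho t/8}\le q^3$ by Lemma \ref{lem:chernoff}. There are at most $2^{KL}\le q^{-s}$ tests. If $s\le n$, the probability that some test is failed by $s$ or more nodes is therefore at most
\[
q^{-s}\binom nsq^{3s}\le\Big(\frac{enq^2}{s}\Big)^s\le\Big(\frac{s}{en}\Big)^s\le\frac1n .
\]
Here we used $q\le s/(en)$ and the fact that $x\mapsto(x/(en))^x$ decreases on $[1,n]$. If $s>n$ the probability is zero. Assume from now on that every test is failed by at most $s-1$ nodes.

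\textbf{Step 2 (majority).}
Take any $\hat z$, let $\sigma_l$ attain the minimum in $d_{J_l}(\hat z)$, and put
\[
D_i=\{l\in[L]:\sigma_l(z(i))\ne\hat z(i)\},\qquad \calS=\{i:|D_i|\ge L/2\}.
\]
If $i,j\notin\calS$, some layer $l$ lies outside $D_i\cup D_j$. Since $\sigma_l$ is a permutation, $\hat z(i)=\hat z(j)$ if and only if $z(i)=z(j)$. So $z(i)\mapsto\hat z(i)$, for $i\notin\calS$, is a well-defined injection. Extending it to a permutation of $[K]$ gives $n\,r(\hat z,z)\le|\calS|$.

\textbf{Step 3 (sorting).}
For each $k$, list the layers in nondecreasing order of $\sigma_l(k)$. Let $T_k^-$ be the first $t$ layers of the list and $T_k^+$ the last $t$. This defines two tests $T^-$ and $T^+$.

For $i\in\calS\cap\calC_k$, the layers outside $D_i$ are consecutive in the list and number at most $L/2$. A consecutive run that meets both $T_k^-$ and $T_k^+$ has length at least $L-2t+2>L/2$. Hence $D_i$ contains $T_k^-$ or $T_k^+$, and so $|L_i\cap D_i|\ge\rho L/8$ unless $i$ fails one of the two tests. It follows that
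\[
|\calS|\le2(s-1)+\frac8{\rho L}\sum_i|L_i\cap D_i|=2(s-1)+\frac8{\rho L}\sum_ld_{J_l}(\hat z).
\]
Finally, $2(s-1)\le6nq+192K/\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kpod}]
Let $P_l=Z_{J_l}\Pi^{(l)}Z_{J_l}^T$. With probability $1-O(KL/n^2)=1-O(n^{-1})$, we have for all $k,l$
\begin{equation}\label{eq:event}
\frac{\rho n_k}2\le|J_l\cap\calC_k|\le2\rho n_k,
\qquad
\|A_{J_l}-P_l\|^2\le C\rho np^{(l)}_{max}.
\end{equation}
The first statement is Lemma \ref{lem:chernoff}. For the second, condition on a $w$ satisfying the first and apply Lemma \ref{lem:bvh} to $A_{J_l}-\expec(A_{J_l}|w)$, with $v\le2\rho np^{(l)}_{max}$ and $x=C\sqrt{\log n}$. Then use $\|\expec(A_{J_l}|w)-P_l\|\le1$, since this matrix is diagonal, and $C_2\log n\le\rho np^{(l)}_{max}$.

On this event $P_l$ has the same range as $U_{J_l}$, and $\lambda_K(P_l)\ge\lambda_K(Z_{J_l})^2\lambda_K^{(l)}\ge\rho n_{min}\lambda_K^{(l)}/2$. Lemma \ref{lem:dk} provides orthogonal matrices $O_l$ such that
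\[
\Delta:=\sum_l\|\hat U_{J_l}-U_{J_l}O_l\|_F^2
\le CK\sum_l\frac{\rho np^{(l)}_{max}}{(\rho n_{min}\lambda_K^{(l)})^2}
=CKL\frac{n^2}{n_{min}^2}\,\varepsilon .
\]
The objective in \eqref{eq:kpod} equals $\Delta$ at $Z'=Z$, $M^{(l)}=(Z_{J_l}^TZ_{J_l})^{-1/2}O_l$. So it is at most $\Delta$ at a minimizer $(\hat Z,\hat M^{(1)},\dots,\hat M^{(L)})$. Lemma \ref{lem:round}, \eqref{eq:event} and the triangle inequality give
\[
\sum_ld_{J_l}(\hat z)\le8\rho n_{max}\sum_l\|\hat Z_{J_l}\hat M^{(l)}-U_{J_l}O_l\|_F^2\le32\rho n_{max}\Delta .
\]
By Proposition \ref{prop:local}, outside a further event of probability at most $n^{-1}$,
\[
r(\hat z,z)\le6e^{-\rho L/96}+\frac{192K}{\rho n}+CK\frac{n\,n_{max}}{n_{min}^2}\,\varepsilon .
\]
The last term is at most $C\beta^2K^2\varepsilon$ because $n\le Kn_{max}$. For the middle term, $\lambda_K^{(l)}$ is at most the norm of a column of $\Pi^{(l)}$. Hence $(\lambda_K^{(l)})^2\le Kp^{(l)}_{max}$, and so $K/(\rho n)\le K^2\varepsilon$.
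\end{proof}

\section{Proof of Theorem \ref{thm:sum}}\label{app:sum}
Write $p=p_{max}$. This appendix uses two further published inequalities.
\begin{itemize}
\item[(a)] Let $G$ be a symmetric $n\times n$ matrix with entries $b_{ij}g_{ij}$, where the $b_{ij}$ are scalars and the $g_{ij}$, $i\le j$, are independent and centered with $\prob(|g_{ij}|\ge x)\le2e^{-x^2/2}$. Then $\expec\|G\|\le C\max_i(\sum_jb_{ij}^2)^{1/2}+C\max_{i,j}|b_{ij}|\sqrt{\log n}$ \citep[Corollary 3.3]{bvh}.
\item[(b)] A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x>0$ with probability at most $e^{-x^2/2}$ \citep[Theorem 6.10]{blm}.
\end{itemize}
Following \citet{braun}, we separate the edge noise from the effect of the missing nodes.

\begin{proposition}\label{prop:conc}
Each of the following holds with probability at least $1-n^{-1}$:
\[
\|\tilde A-\expec(\tilde A|w)\|^2\le\frac{C(np+\log n)}{\rho^4L},
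\qquad
\|\expec(\tilde A|w)-\expec\tilde A\|_F^2\le\indic_{\{\rho<1\}}\frac{5(np)^2}{\rho^4L}.
\]
\end{proposition}

\begin{proof}
For the first bound, condition on $w$. Put $\xi^{(l)}_{ij}=w_i^{(l)}w_j^{(l)}A^{(l)}_{ij}$ and $X=\rho^2L(\tilde A-\expec(\tilde A|w))$. Standard symmetrization gives $\expec\|X\|\le2\expec\|G\|$, where $G_{ij}=G_{ji}$ is the sum over $l$ of the $\xi_{ij}^{(l)}$ multiplied by independent uniform signs. Given $\xi$, Hoeffding's inequality shows that (a) applies with $b_{ij}^2=\sum_l\xi^{(l)}_{ij}\le L$. By Jensen's inequality,
\[
\expec\max_i\sum_jb_{ij}^2\le\log\sum_i\expec\exp\Big(\sum_{j,l}\xi_{ij}^{(l)}\Big)\le\log n+2Lnp .
\]
Thus $\expec\|X\|\le C\sqrt{L(np+\log n)}$. As $\|X\|$ is a convex $\sqrt{2L}$-Lipschitz function of the $\xi_{ij}^{(l)}$, $i<j$, the first bound follows from (b) with $x=\sqrt{2\log n}$.

The matrix $Y=\expec(\tilde A|w)-\expec\tilde A$ vanishes if $\rho=1$. In general, each $Y_{ij}$ is an average of $L$ independent centered variables bounded in absolute value by $b=p/\rho^2$. So $\expec Y_{ij}^2\le b^2/L$ and $\expec Y_{ij}^4\le3b^4/L^2$. Two entries are independent unless they share an index, and at most $4n^3$ ordered pairs of entries do so. Therefore $\expec\|Y\|_F^2\le n^2b^2/L$ and $\Var(\|Y\|_F^2)\le12n^3b^4/L^2$. Chebyshev's inequality gives the second bound.
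\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
If $\lambda_K<2p$, then $Lp\le n$ and the claimed bound is at least $C/4$, so there is nothing to prove. Assume $\lambda_K\ge2p$ and let $U=U_{[n]}$. The matrix $\expec\tilde A$ differs from $L^{-1}\sum_lZ\Pi^{(l)}Z^T$ by a diagonal matrix whose diagonal is constant on each community and bounded by $p$. Hence $N=I-UU^T$ commutes with $\expec\tilde A$, and $\|N\expec\tilde A\|\le p\le\lambda_K/2$.

Let $O$ be given by Lemma \ref{lem:dk} applied to $\tilde A$ and $\expec\tilde A$, and let $\hat M$ be the matrix of fitted centers. Since $UO$ is feasible for $K$-means, Lemma \ref{lem:round} and the triangle inequality yield
\[
r(\hat z,z)\le4\|\hat Z\hat M-UO\|_F^2\le16\|\hat U-UO\|_F^2\le\frac{512K}{\lambda_K^2}\|\tilde A-\expec\tilde A\|^2 .
\]
Proposition \ref{prop:conc} completes the proof.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

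\begin{lemma}[{\citealp[Theorems 4.4 and 4.5]{mu}}]\label{lem:chernoff}
A binomial variable $X$ with mean $\mu$ satisfies $\prob(X\le\mu/2)\le e^{-\mu/8}$ and $\prob(X\ge2\mu)\le e^{-\mu/3}$.
\end{lemma}

\begin{lemma}[{\citealp[Corollary 3.12 and Remark 3.13]{bvh}}]\label{lem:bvh}
Let $X$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ in absolute value. Put $v=\max_i\sum_j\expec X_{ij}^2$. Then $\prob(\|X\|>C\sqrt v+x)\le me^{-cx^2}$ for all $x\ge0$.
\end{lemma}

\begin{lemma}\label{lem:dk}
Let $A,P$ be symmetric $m\times m$ matrices with $\lambda=\lambda_K(P)>0$, and let $\hat U$ contain the $K$ leading eigenvectors of $A$. Let $U\in\matR^{m\times K}$ have orthonormal columns and put $N=I-UU^T$. Assume $NP=PN$ and $\|NP\|\le\lambda/2$, which holds in particular if $P$ and $U$ have the same range. Then some orthogonal matrix $O$ satisfies
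\[
\|\hat U-UO\|_F^2\le32K\|A-P\|^2/\lambda^2 .
\]
\end{lemma}

\begin{proof}
Put $\eta=\|A-P\|$ and $x=\|N\hat U\|\le1$. We have $A\hat U=\hat U\Lambda$ with $\Lambda$ diagonal, and $|\Lambda_{kk}|\ge\lambda-\eta$ by Weyl's inequality. The identity $N\hat U\Lambda=(NP)N\hat U+N(A-P)\hat U$ gives $(\lambda-\eta)x\le\lambda x/2+\eta$, so $x\le4\eta/\lambda$. Take a singular value decomposition $U^T\hat U=V\Sigma W^T$ and set $O=VW^T$. Since the entries of $\Sigma$ lie in $[0,1]$,
\[
\|\hat U-UO\|_F^2=2K-2\tr\Sigma\le2K-2\tr\Sigma^2=2\|N\hat U\|_F^2\le2Kx^2. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:round}
Suppose that $m_k=|J\cap\calC_k|\ge1$ for all $k$. For every labeling $\hat z$, every $M\in\matR^{K\times K}$ and every orthogonal $O\in\matR^{K\times K}$,
\[
d_J(\hat z)\le4\big(\max_km_k\big)\,\|\hat Z_JM-U_JO\|_F^2 .
\]
\end{lemma}

\begin{proof}
Row $i$ of $U_JO$ is $u_{z(i)}$, where $u_1,\dots,u_K$ are orthogonal and $\|u_k\|^2=1/m_k$. The open balls $B_k$ with centers $u_k$ and radii $(2m_k)^{-1/2}$ are therefore disjoint. Let $f_k$ be the fraction of nodes $i\in J\cap\calC_k$ with $M_{\hat z(i)*}\notin B_k$. Each such node contributes at least $1/(2m_k)$ to the squared norm, so
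\[
\sum_kf_k\le2\|\hat Z_JM-U_JO\|_F^2 .
\]
Let $h_k=|\{a\in[K]:M_{a*}\in B_k\}|$. We have $\sum_kh_k\le K$, and $h_k=0$ forces $f_k=1$. Hence
\[
|\{k:h_k\ge2\}|\le|\{k:h_k=0\}|\le\sum_kf_k .
\]
Choose a permutation $\sigma$ with $M_{\sigma(k)*}\in B_k$ whenever $h_k\ge1$. The fraction of $J\cap\calC_k$ on which $\hat z\ne\sigma(k)$ is at most $f_k+\indic_{\{h_k\ge2\}}$. Summing over $k$ gives $d_J(\hat z)\le2(\max_km_k)\sum_kf_k$.
\end{proof}

\end{document}
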